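# The Batch Complexity of Online Influence Maximization under the Decreasing Cascade Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2023) showed that online influence maximization under a count-based decreasing cascade (DC) model has the regret order known for the independent cascade (IC) model. Their algorithm updates after every round. We ask how many updates are needed. Under IC, two batches already give regret $\mathrm{poly}(n)T^{2/3}$ on $n$ nodes. Under DC, take $K$ seeds and $B$ batches with $2\le B\le K\le n^{1/12}$. We prove that the horizon needed to come within order $n/(K\log n)$ of the optimal spread per round is $\binom nK^{(1+o(1))/(B-1)}$, up to factors polynomial in $n$. In this range, $\Theta(K)$ batches are therefore necessary and sufficient for unscaled regret polynomial in $n$ and of order $T^{1-\Omega(1)}$. The matching algorithm is not computationally efficient. We also show that, for suitable $K$ and polynomial horizons, every constant approximation ratio requires $\Omega(\log\log n)$ batches, and two batches achieve only the ratio $\tilde O(1/K)$.

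## 1 Introduction

News and products travel through a social network from one user to the next. The influence maximization (IM) problem asks for $K$ seed users whose adoption reaches as many others as possible. It is usually posed under the independent cascade (IC) or linear threshold (LT) model (Kempe et al., 2003). The decreasing cascade (DC) model adds market saturation: a user who has resisted several attempts is harder to persuade (Kempe et al., 2005).

When the probabilities are unknown, online influence maximization (OIM) learns them over $T$ campaigns. Kong et al. (2023) study the DC model in which the $i$-th attempt on node $v$ succeeds with probability $p_v(i)$, nonincreasing in $i$. Their DC-UCB algorithm has regret $O(nm\sqrt{T\log T})$ on a graph with $n$ nodes and $m$ edges. This is the order that Wang and Chen (2017) obtained under IC, which suggests that saturation adds no difficulty.

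DC-UCB waits for the outcome of each campaign before planning the next. In practice one would rather run a few large batches of campaigns in parallel. Under IC and LT this is possible, because seeding a node alone tests all its outgoing edges. One batch of such tests, followed by one batch of exploitation, gives regret $\mathrm{poly}(n)T^{2/3}$ (Li et al., 2020a). Under DC, however, $p_v(i)$ is observed only when $i$ in-neighbors of $v$ are active. Finding seeds that make this happen is itself an IM problem with unknown parameters.

We show that this circularity limits how far the adaptivity of DC-UCB can be reduced.

- **A tight trade-off.** For large $n$ and $2\le B\le K\le n^{1/12}$, every $B$-batch algorithm can be made to lose $\Omega(n/(K\log n))$ per round for $\frac14(n/8K)^{\lfloor (K-1)/(B-1)\rfloor}$ rounds (Theorem 1). This holds against exact and nearly exact benchmarks. An elimination algorithm, which enumerates seed sets, matches the exponent (Theorem 3 and Corollary 1).
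- **The batches needed for the DC-UCB guarantee.** For large $n$ and $12\le K\le n^{1/12}$, the unscaled guarantee $\tilde O(nm\sqrt T)$ is impossible with $K/6$ batches. On graphs without isolated nodes it is attainable with $O(K\log\log T)$ batches.
- **Approximation does not remove the obstacle.** For suitable $K$ and polynomial horizons, any constant ratio, including $1-1/e$, needs $\Omega(\log\log n)$ batches. Explore-then-commit can lose a factor $\tilde\Omega(K)$ (Theorem 2).

In the hard instances, each sequence $p_v$ is constant up to a cut-off and zero afterwards, and only the cut-offs are unknown. Without them the networks are IC instances, so the difficulty comes entirely from saturation.

## 2 Related Work

Regret bounds for OIM under IC were given by Wang and Chen (2017) and Wen et al. (2017), and variance-aware bounds for triggered arms by Liu et al. (2022). These algorithms update in every round. The two-batch algorithm for IC and LT is OIM-ETC (Li et al., 2020a). Chen et al. (2021) obtain constant approximations under IC from passively collected cascades, under assumptions on the seed distribution. We know of no earlier bound on the number of batches under DC.

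Batched bandits were studied by Perchet et al. (2016) and Gao et al. (2019), whose schedule of batch sizes we use. The closest lower bound is that of Zhang et al. (2022) for episodic reinforcement learning. They use a combination lock to show that the number of batches must grow with the episode length, and Theorem 1 follows this pattern. In their setting a wrong action can simply end the useful part of the episode. A DC network is monotone and submodular, so extra seeds never hurt and can replace missing ones. Our main task is to build a lock under these constraints.

Layer-by-layer hiding also underlies lower bounds for submodular optimization from samples (Balkanski et al., 2017) and in few parallel rounds (Balkanski and Singer, 2018; Li et al., 2020b; Chakrabarty et al., 2021). Those constructions hide a partition of the ground set behind function values. They do not directly apply here, since our learner knows the graph and sees every activation attempt. The nested truncations that we use are a type of deep submodular function (Bilmes and Bai, 2017).

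Our algorithm shrinks a candidate set by random sampling, in the spirit of sample-and-prune (Kumar et al., 2013). Its analysis uses a known chain rule for the Hellinger distance (Jayram, 2009; Foster et al., 2021).

## 3 Setting

We use the model of Kong et al. (2023). The directed graph $G=(V,E)$ is known and has $n$ nodes and $m\ge1$ edges. A node $v$ with in-neighbors $N(v)$ has unknown probabilities $p_v(1)\ge\dots\ge p_v(|N(v)|)$. The action set is $\mathcal S=\{S\subseteq V:|S|\le K\}$, where $1\le K\le n$.

A diffusion starts with the seeds $S$ active. Each newly active node makes one attempt on each inactive out-neighbor. Simultaneous attempts are processed in a fixed order. The $i$-th attempt on $v$ succeeds if $Y_v(i)=1$, where the coins $Y_v(i)\sim\mathrm{Bernoulli}(p_v(i))$ are independent. Thus a non-seed node with $c$ eventually active in-neighbors receives at most $c$ attempts. It becomes active exactly when one of its first $c$ coins is $1$.

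The spread $r(S,p)$ is the expected final number of active nodes, and $\mathrm{opt}_p=\max_{S\in\mathcal S}r(S,p)$.

The learner observes the *transcript*, which lists all attempts made and their outcomes. We denote its law by $\mathbb P_{S,p}$. There are $m$ possible attempts $a=(v,i)$. We write $p_a=p_v(i)$, and $P_a^S$ for the probability that $a$ is made under $(S,p)$. The process is also well defined for vectors in $[0,1]^m$ that are not decreasing.

A **$B$-batch algorithm** knows $G$, $K$ and $T$, and divides the $T$ rounds into at most $B$ batches. At the start of a batch it chooses the length of the batch and all its seed sets, using internal randomness and earlier transcripts. Its computation is unrestricted. For $\alpha,\beta\in(0,1]$, its scaled regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\cdot\mathrm{opt}_p-r(S_t,p)\big).$$

The regret is *unscaled* when $\alpha=\beta=1$. Throughout,

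$$\varepsilon=\frac1{640\,K\log_2 n}.$$

## 4 Lower Bounds

### 4.1 Regret Bounds

**Theorem 1.** *Let $n$ exceed an absolute constant, and let $2\le B\le K\le n^{1/12}$. There is an acyclic graph on $n$ nodes with the following property. If $\alpha\beta\ge1-\varepsilon$ and*

$$T\le\frac14\Big(\frac n{8K}\Big)^{\lfloor (K-1)/(B-1)\rfloor},$$

*then every $B$-batch algorithm has $R(T)\ge\varepsilon nT$ for some decreasing $p$.*

For example, take $12\le K\le n^{1/12}$ and $T=n^5$. With at most $K/6$ batches the exponent is at least $6$, so the unscaled regret is at least $n^{5.9}$ for large $n$. The guarantee of DC-UCB with an exact oracle is $\tilde O(n^{5.5})$.

More generally, fix $c\ge1$ and take $T=\lceil n^{c^2+1}\rceil$. Then $n^cT^{1-1/c}<\varepsilon nT$. Hence any guarantee $R(T)\le n^cT^{1-1/c}$ on the unscaled regret requires $\Omega_c(K)$ batches in this range of $K$.

The next theorem applies to every approximation ratio.

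**Theorem 2.** *Let $B\ge2$, let $q\ge16$ be a power of two, and let $K=q^{4^{B-2}}$ and $n\ge10^9K^{22}$. There is an acyclic graph on $n$ nodes such that, for every $T$ and every $B$-batch algorithm, some decreasing $p$ satisfies*

$$\frac1T\,\mathbb E\sum_{t=1}^Tr(S_t,p)\le\frac{20\,\ln(KT)\,\log_2q}{q}\cdot\mathrm{opt}_p .$$

For $B=2$ and polynomial $T$, the ratio is $\tilde O(1/K)$. This is tight up to logarithms. By submodularity the best single seed has spread at least $\mathrm{opt}_p/K$, and one batch suffices to estimate the spreads of all single seeds.

Now take $q=\Theta(\log^3n)$ and the largest $B$ allowed, which is $(\frac12-o(1))\log_2\log_2n$. For polynomial $T$ the ratio is $o(1)$. The scaled regret is then at least $(\alpha\beta-o(1))\,T\,\mathrm{opt}_p$ for every fixed $\alpha\beta>0$.

The proofs of Theorems 1 and 2 are completed in Appendices B and C. Both rest on a reduction to a deterministic model.

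### 4.2 Cap Trees under the DC Model

A *cap tree* consists of a set of *keys*, a rooted tree of $g$ *gates*, and a list of *sources*. Each source has a positive integer weight and a set of keys, and it feeds one gate. A source is *on* under $S$ if $S$ contains one of its keys. Let $X$ be the total weight of all sources.

Each gate $\gamma$ has a *cap* $\tau_\gamma\in\{0,1,2,\dots\}\cup\{\infty\}$. Its input $x_\gamma$ is the total weight of its sources that are on, plus the outputs of its children. Its output is $y_\gamma=\min\{x_\gamma,\tau_\gamma\}$. Let $f^\tau(S)$ be the output of the root. All inputs and outputs are integers in $[0,X]$.

The following lemma realizes a cap tree as a DC network, in which a cap is invisible unless the input reaches it.

**Lemma 1.** *Let $\Lambda\ge\max\{K,\ln(100gX)\}$ be an integer, and put $\delta=2ge^{-\Lambda}$. Suppose that $n\ge10^6g^4X^3\Lambda$ and that there are at most $n/4$ keys. Then there are an acyclic graph on $n$ nodes that contains the keys, and a number $A\in[n/2,n]$, both independent of the caps, and decreasing vectors $p^\tau$, such that the following hold for every $S\in\mathcal S$.*

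1. $\big|r(S,p^\tau)-A(1-e^{-f^\tau(S)/X})\big|\le A/X$.
2. *Suppose that, under the caps $\tau$, we have $x_\gamma<\min\{\tau_\gamma,\tau'_\gamma\}$ at every gate with $\tau_\gamma\ne\tau'_\gamma$. Then $\mathbb P_{S,p^\tau}$ and $\mathbb P_{S,p^{\tau'}}$ are within total variation distance $\delta$.*

*Proof.* Put $U=2000g^2X\Lambda$ and $W=32gX^2U$. The graph has four kinds of nodes.

- Each key is a node without in-edges.
- A source of weight $w$ is a block of $Uw$ nodes. Each of them has in-edges from all keys of the source, and $p_v\equiv1$.
- A gate $\gamma$ is a block of $W$ nodes. Each of them has in-edges from all nodes in the blocks of the sources and children of $\gamma$. It has $p_v(i)=1/W$ for $i\le U\tau_\gamma$, and $p_v(i)=0$ afterwards.
- The remaining $A$ nodes form the *audience*. Each of them has in-edges from all nodes of the root block, and $p_v\equiv1-e^{-1/(UX)}$.

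The blocks use $UX+gW\le66000\,g^4X^3\Lambda\le n/4$ nodes, so $A\ge n/2$.

Let $C_\gamma$ count the finally active nodes in the blocks that feed $\gamma$, and let $Z_\gamma$ count those in the block of $\gamma$. We claim that, with probability at least $1-\delta$,

$$|C_\gamma-Ux_\gamma|\le U/4\quad\text{and}\quad|Z_\gamma-Uy_\gamma|\le U/4\qquad\text{for all }\gamma.\tag{1}$$

Reveal the coins gate by gate, children first. At gate $\gamma$, put $c=\min\{C_\gamma,U\tau_\gamma\}$ and suppose that $c\le2UX$. Let $Z'$ count the nodes of the block that have a $1$ among their first $c$ coins. Conditionally on the earlier coins, $Z'$ is binomial with mean

$$W\big(1-(1-1/W)^c\big)\in\Big[c-\frac{c^2}{2W},\,c\Big]\subseteq\Big[c-\frac U{16g},\,c\Big].$$

By Bernstein's inequality, $Z'$ differs from its mean by more than $U/(16g)$ with probability at most

$$2\exp\Big(-\frac{(U/16g)^2}{6UX}\Big)\le2e^{-\Lambda}.$$

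Outside this event, $|Z_\gamma-c|$ is at most $U/(8g)$ plus the number of seeds in the block.

A source block is fully active if the source is on. Otherwise its only active nodes are its seeds. Truncation is $1$-Lipschitz, so the errors add up along the tree. By induction, both errors in (1) are at most the number of seeds in the blocks of the subtree of $\gamma$, including its source blocks, plus $U/(8g)$ for each gate of that subtree. This is at most $K+U/8\le U/4$. The induction also supplies the assumption $c\le2UX$, and a union bound proves (1).

For part 1, note that under (1) the seeds and the active nodes outside the audience number at most $K+UX+2gUX\le n/(100X)$. Given the root block, a non-seed audience node becomes active with probability $1-e^{-Z_{\rm root}/(UX)}$. Under (1), this is within $1/(4X)$ of $1-e^{-f^\tau(S)/X}$. The failure of (1) contributes at most $\delta n\le n/(50X)$. The total error is below $A/X$.

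For part 2, use the same coins in both networks wherever the probabilities agree. They disagree only for attempts $i>U\min\{\tau_\gamma,\tau'_\gamma\}$ on blocks with $\tau_\gamma\ne\tau'_\gamma$. Since $x_\gamma$ is an integer, (1) gives $C_\gamma<U\min\{\tau_\gamma,\tau'_\gamma\}$ at these gates. So the run under $\tau$ makes no such attempt, and the two transcripts coincide. ∎

### 4.3 A Combination Lock

In our lock, each key releases a fixed number of boosts into a path of gates. The key decides whether each boost enters just before a gate or just after it. A boost that enters before a saturated gate is lost, and this loss keeps all later caps out of sight.

Put $b=\lfloor\log_2(n/4K)\rfloor$ and

$$Q=2^b,\qquad\ell=2b,\qquad D=K\ell,\qquad\Delta=2D,\qquad\omega=(\ell+1)\Delta.$$

There are $K$ *slots*. Slot $j$ has the $Q$ keys $(j,z)$, $z\in\{0,1\}^b$. The gates $1,\dots,D+1$ form a path with root $D+1$, and slot $j$ owns the gates $(j-1)\ell+1,\dots,j\ell$.

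Key $(j,z)$ is *early* at the $i$-th gate of its slot if the $i$-th bit of $(z,\mathbf 1-z)\in\{0,1\}^\ell$ is $1$. Otherwise it is *late* there. For any two distinct keys of a slot, there is a gate at which the first is early and the second is late.

The sources are as follows.

- For each slot, a source of weight $\omega$ holds all keys of the slot and feeds gate $1$.
- For each $\gamma\le D$, a source of weight $\Delta$ holds the keys that are early at $\gamma$ and feeds gate $\gamma$.
- For each $\gamma\le D$, a source of weight $\Delta$ holds the keys that are late at $\gamma$ and feeds gate $\gamma+1$.

Thus $X=K\omega+2D\Delta\le8D^2$. Define

$$\theta_\gamma=K\omega+(\gamma-1)\Delta+\gamma,\qquad f^*=K\omega+D\Delta.$$

A *secret* is a tuple $(z_1,\dots,z_K)$, and $S^*=\{(j,z_j):j\le K\}$. A gate $\gamma$ of slot $j$ has cap $\theta_\gamma$ if $(j,z_j)$ is late at $\gamma$. All other gates have cap $\infty$. Call this cap vector $\tau$. Let $\tau^{[j]}$ be obtained from $\tau$ by removing the caps of all slots after $j$, so that $\tau^{[K]}=\tau$.

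A *transversal* is a seed set with exactly one key from each slot.

**Lemma 2.** *We have $f^\tau(S^*)=f^*$. Moreover, let $1\le j\le K$, and let $S\in\mathcal S$ be any set other than a transversal that agrees with $S^*$ in slots $1,\dots,j$. Under $\tau^{[j]}$, every gate $\gamma$ of a slot after $j$ has $x_\gamma<\theta_\gamma$, and the root has output at most $f^*-D$.*

*Proof.* First suppose that $S$ is not a transversal. Since $|S|\le K$, it misses $u\ge1$ slots. Choose one key of $S$ from each slot that $S$ meets. Among the sources feeding gates $1,\dots,\gamma$, the chosen keys turn on weight at most $(K-u)\omega+\min\{\gamma,D\}\Delta$. At most $u$ other keys remain in $S$, and each adds at most $\ell\Delta$. Hence

$$x_\gamma\le K\omega+(\min\{\gamma,D\}-1)\Delta.$$

This is below $\theta_\gamma$ for $\gamma\le D$, and it is at most $f^*-D$ at the root.

Now let $S$ be a transversal. Put $\chi_\gamma=1$ if its key in the slot of $\gamma$ is early at $\gamma$, and $\chi_\gamma=0$ otherwise. Put $\chi_{D+1}=0$. Then

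$$x_1=K\omega+\chi_1\Delta,\qquad x_{\gamma+1}=y_\gamma+(1-\chi_\gamma+\chi_{\gamma+1})\Delta.\tag{2}$$

As long as no cap has been reached, $x_\gamma=K\omega+(\gamma-1+\chi_\gamma)\Delta$. For $S=S^*$, finite caps occur only where $\chi_\gamma=0$, and there $x_\gamma<\theta_\gamma$. So $f^\tau(S^*)=f^*$.

If $S$ differs from $S^*$ in one of the first $j$ slots, then some gate $\gamma$ of that slot has $\chi_\gamma=1$ and cap $\theta_\gamma$. Summing (2) from this gate gives, for $\gamma'>\gamma$,

$$x_{\gamma'}\le\theta_\gamma+(\gamma'-\gamma-1+\chi_{\gamma'})\Delta.$$

For $\gamma'\le D$, this is at most $\theta_{\gamma'}-(\gamma'-\gamma)<\theta_{\gamma'}$. At the root it equals $f^*-\Delta+\gamma\le f^*-D$. ∎

## 5 The DC-BE Algorithm

We now give a batched elimination algorithm, DC-BE, that matches Theorem 1. It plays uniformly among the seed sets whose spread is still uncertain. Attempts that are common among these sets are then learned well, so only a small fraction of the sets stays uncertain.

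For $x,y\in[0,1]$, let

$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2.$$

The algorithm has $J$ phases of at most $k$ batches each, followed by a final batch. Put

$$M=|\mathcal S|\le(en/K)^K,\qquad L=\ln(3mT^2),\qquad\Gamma=kM^{1/k}mL,\qquad\nu=\frac1{2-2^{-J}}.$$

Also put $u=\max\{1,T/\Gamma\}^\nu$ and $\eta_j=u^{-(1-2^{-j})}$. Let $T_a$ and $\hat p_a$ be the number and the mean of the observations of attempt $a$ so far, with $\hat p_a=0$ if $T_a=0$.

**Algorithm 1 (DC-BE).** The algorithm stops as soon as $T$ rounds have been played.

1. Set $\mathcal A=\mathcal S$.
2. For $j=1,\dots,J$:
   1. Set $\mathcal U=\mathcal A$.
   2. Repeat the following $k$ times, or until $\mathcal U$ is empty.
      - In one batch, play $N_j=\lceil700M^{1/k}mL/\eta_j^2\rceil$ independent uniform elements of $\mathcal U$.
      - Set $\mathcal C=\{p'\in[0,1]^m:T_a\,h^2(\hat p_a,p'_a)\le L\text{ for all }a\}$.
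      - For each $S\in\mathcal U$, record the minimum $\underline r_S$ and the maximum $\bar r_S$ of $r(S,\cdot)$ over $\mathcal C$. Remove $S$ from $\mathcal U$ if $\bar r_S-\underline r_S\le n\eta_j$.
   3. Keep in $\mathcal A$ only the sets with $\bar r_S\ge\max_{S'\in\mathcal A}\underline r_{S'}$.
3. In a final batch, play one element of $\mathcal A$ in all remaining rounds.

The algorithm enumerates $\mathcal S$, so it does not run in polynomial time.

### 5.1 Regret Bounds

**Theorem 3.** *For all $k,J\ge1$, DC-BE uses at most $kJ+1$ batches. On every instance, its unscaled regret is $O(Jn\,\Gamma^{1-\nu}T^\nu)$. In particular:*

- *With $J=1$ and $k=B-1$, it uses at most $B$ batches, and its regret is $O\big(n(BM^{1/(B-1)}mL)^{1/3}T^{2/3}\big)$.*
- *With $T\ge4$, $k=K$ and $J=\lceil\log_2\log_2T\rceil$, its regret is $O(Jn\sqrt{nmLT})$.*

The proof is in Appendix D. Since $KM^{1/K}\le en$, the first bound is $\tilde O(n(nm)^{1/3}T^{2/3})$ with $K+1$ batches. The second bound is $\tilde O(nm\sqrt T)$ whenever the graph has no isolated nodes.

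Let $T^*(B)$ be the least horizon at which some $B$-batch algorithm has unscaled regret below $\varepsilon nT$ on every instance with $n$ nodes and budget $K$.

**Corollary 1.** *For $n$ above an absolute constant and $2\le B\le K\le n^{1/12}$,*

$$\frac14\Big(\frac n{8K}\Big)^{\lfloor(K-1)/(B-1)\rfloor}\le T^*(B)\le n^3\Big(\frac{en}K\Big)^{K/(B-1)}.$$

*Consequently,*

$$\log T^*(B)=\frac{1+o(1)}{B-1}\log\binom nK\pm O(\log n).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, let $T$ be the integer part of the right-hand side, so that $L=O(K\log n)$. The first bound of Theorem 3 is below $\varepsilon nT$ once $T$ exceeds a constant times $BmL\varepsilon^{-3}M^{1/(B-1)}$. This holds because $BmL\varepsilon^{-3}=O(n^2K^5\log^4n)=o(n^3)$. The last statement follows from $\log\binom nK=(1+o(1))K\log(n/K)$. ∎

## 6 Conclusion

Saturation makes learning sequential. For $K\le n^{1/12}$ and near-optimal seeding, $B-1$ batches of exploration reduce the cost of exhaustive search only to about its $(B-1)$-th root. Under IC, a single batch of exploration has polynomial cost.

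Several questions remain open. For $\sqrt T$ regret, our bounds on the number of batches differ by a factor of $\log\log T$. We have not optimized the exponent $1/12$. For constant approximation ratios, we do not know whether the lower bound $\Omega(\log\log n)$ is tight. It would also be useful to match Theorem 3 with an algorithm that uses only polynomially many calls to an offline oracle.

## A Important Lemmas

Consider a network from Lemma 1. Suppose that a random secret determines the true caps $\tau$ and further cap vectors $\tau^{(1)},\dots,\tau^{(B-1)}$. In the *real experiment*, all rounds are answered under $\tau$. In the *reference experiment*, batch $i<B$ is answered under $\tau^{(i)}$. The answers to batch $B$ affect no seed set.

A round $t$ in batch $i<B$ of the reference experiment is *exposing* if the hypothesis of Lemma 1(2) fails for $S_t$ and the ordered pair of cap vectors $(\tau^{(i)},\tau)$.

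**Lemma 3.** *Suppose that the reference experiment has an exposing round with probability at most $\pi$. Then the joint laws of the secret and $(S_1,\dots,S_T)$ in the two experiments are within total variation distance $\pi+T\delta$.*

*Proof.* Give both experiments the same secret and the same internal randomness. While their transcripts agree, they choose the same batches and seed sets. In each non-exposing round of a batch $i<B$, Lemma 1(2) lets us couple the next transcripts so that they differ with probability at most $\delta$. A union bound finishes the proof. ∎

For discrete laws, let $H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. By Cauchy–Schwarz, the total variation distance is at most $H$. The next lemma is a form of the known Hellinger chain rule, and we include a short proof.

**Lemma 4.** *For all $S$ and all $p,p'\in[0,1]^m$, with $P_a^S$ computed under $p$,*

$$\big(r(S,p)-r(S,p')\big)^2\le n^2H^2(\mathbb P_{S,p},\mathbb P_{S,p'})\le10n^2\sum_aP_a^S\,h^2(p_a,p'_a).$$

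*Proof.* The first inequality holds because the number of active nodes is a function of the transcript with values in $[0,n]$.

For the second, work under $p$. The identity of the $l$-th attempt is determined by the earlier outcomes. Put $h_l^2=h^2(p_a,p'_a)$ if this attempt is $a$, and $h_l^2=0$ if the diffusion has ended. Let $Z_l$ be the square root of the likelihood ratio of $p'$ to $p$ for the first $l$ outcomes. It stays constant after the diffusion ends. Then $Z_0=1$, the process $Z_l^2$ is a supermartingale, and

$$\mathbb E[Z_l\mid\text{past}]=Z_{l-1}(1-h_l^2/2),\qquad H^2=2-2\,\mathbb EZ_m.$$

Let $\sigma$ be the first $l$ with $Z_l\ge2$, or $m$ if there is none. Telescoping gives

$$\xi:=2-2\,\mathbb EZ_\sigma=\mathbb E\sum_{l\le\sigma}Z_{l-1}h_l^2\le2\sum_aP_a^S\,h^2(p_a,p'_a).$$

Since $\mathbb EZ_\sigma^2\le1$, we have $\mathbb E(Z_\sigma-1)^2\le\xi$. If $Z_\sigma<2$, then $\sigma=m$. Using $z\le2(z-1)^2$ for $z\ge2$, we obtain

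$$H^2\le2-2\,\mathbb E[Z_\sigma;Z_\sigma<2]=\xi+2\,\mathbb E[Z_\sigma;Z_\sigma\ge2]\le5\xi.\qquad∎$$

## B Proof of Theorem 1

Apply Lemma 1 to the lock of Section 4.3 with $\Lambda=D$. There are $KQ\le n/4$ keys. Since $4b\le D\le2K\log_2n$, we have $D\to\infty$ and $g^4X^3\Lambda=O(D^{11})=o(n)$. So the hypotheses hold for large $n$.

Let $S\ne S^*$. Lemma 2 with $j=K$, together with Lemma 1(1) and $f^*\le X$, gives for $D\ge12$

$$r(S^*,p^\tau)-r(S,p^\tau)\ge\frac AX\Big(\frac De-2\Big)\ge\frac{AD}{5X}\ge\frac n{80D}\ge4\varepsilon n.\tag{3}$$

Draw the secret uniformly, and put $s=\lfloor(K-1)/(B-1)\rfloor$. Since $Q>n/(8K)$, we have $T\le Q^s/4$. In the reference experiment, use $\tau^{(i)}=\tau^{[is]}$.

The rounds and seed sets of batch $i$ are determined by the internal randomness and the answers to earlier batches. Those answers depend on the secret only through $z_1,\dots,z_{(i-1)s}$.

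By Lemma 2, an exposing round of batch $i$ must play a transversal that agrees with $S^*$ in slots $(i-1)s+1,\dots,is$. Given the information at the start of the batch, this has probability at most $Q^{-s}$. Hence $\pi\le TQ^{-s}\le1/4$. Also, $Q^K=2^{D/2}$, so for large $n$,

$$T\delta\le2(D+1)(\sqrt2/e)^D\le1/8.$$

Because $(B-1)s\le K-1$, every $S_t$ in the reference experiment is independent of $z_K$. It therefore equals $S^*$ with probability at most $1/Q\le1/8$. By Lemma 3, $\Pr(S_t=S^*)\le1/2$ in the real experiment.

By (3), the unscaled regret averaged over the secret is at least $2\varepsilon nT$. So it is at least this large for some secret. Scaling the benchmark by $\alpha\beta\ge1-\varepsilon$ lowers the regret by at most $\varepsilon nT$. ∎

## C Proof of Theorem 2

We may assume that $\ln(KT)\le q\le K$, since otherwise the claimed ratio exceeds $1$.

**The tree.** Put $I=B-1$ and $Q_I=Q_{I-1}=q$. For $1\le j\le I-1$, put $Q_{j-1}=Q_j^4$. Then $Q_0=K$.

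A *selector of stage $j$* is a complete binary tree of gates with $Q_j$ leaves and depth $d_j=\log_2Q_j$. At the top of the cap tree is one selector of stage $I$. For $j<I$, each leaf of a selector of stage $j+1$ has as children the roots of $F_j$ new selectors of stage $j$. Here $F_{I-1}=q$, and $F_j=Q_j/Q_{j+1}$ for $j<I-1$. Each leaf of stage $0$ is fed by a source of weight $1$ with a single key of its own.

For $j<I$ we have $\prod_{i=j}^{I-1}F_i=Q_j$. So the number of selectors of stage $j$ is $\prod_{i=j}^IQ_i\le Q_j^2$. It follows that $K\le X\le K^3$ and $g\le4K^3$. Lemma 1 applies with $\Lambda=2K$, and

$$T\delta\le8K^2e^{-K}\le1/K.$$

**The caps.** Put $\lambda=2\lceil\ln(KT)\rceil+4$, $\theta_0=0$, and $\theta_{j+1}=\lambda K/Q_j$ for $0\le j<I$. The sequence $\theta_j$ is nondecreasing.

The root of each selector of stage $j<I$ has the *public cap* $\kappa_j=K/Q_j$. Each selector independently draws a uniform *secret leaf*. In a selector of stage $j$, the $d_j$ gates that branch off the path from its root to its secret leaf receive the *secret cap* $\theta_j$. All other gates have cap $\infty$.

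Start at the top and descend through secret leaves only, entering all their child selectors. This reaches $K$ keys. Each visited selector of stage $j<I$ has exactly $\kappa_j$ of them below it, so no cap reduces their flow. These keys therefore have $f^\tau=K$. By Lemma 1(1),

$$\mathrm{opt}_{p^\tau}\ge\frac{AK}{4X},\qquad r(S,p^\tau)\le\frac AX\big(f^\tau(S)+1\big).\tag{4}$$

**One stage hides the later stages.** Fix $j<I$ and a seed set $S$, and let the secrets of stage $j$ be random. We claim that, with probability at least $1-1/(KT)$, the selectors of stage $j$ have total output below $\theta_{j+1}$.

Let $k_\sigma$ count the keys of $S$ below the secret leaf of selector $\sigma$. All other flow in $\sigma$ passes through a secret cap. So the output of $\sigma$ is at most

$$d_j\theta_j+\min\{\kappa_j,k_\sigma\}.$$

The first terms sum to zero if $j=0$. If $j\ge1$, they sum to at most

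$$Q_j^2\,d_j\,\frac{\lambda K}{Q_j^4}=\theta_{j+1}\frac{d_j}{Q_j}\le\frac{\theta_{j+1}}2.$$

The variables $\xi_\sigma=\min\{1,k_\sigma/\kappa_j\}$ are independent and lie in $[0,1]$. Their means sum to at most $1$, because each key lies below a secret leaf of stage $j$ with probability $1/Q_j$. Hence $\mathbb E\exp(\sum_\sigma\xi_\sigma)\le e^{e-1}$, and

$$\Pr\Big(\sum_\sigma\xi_\sigma\ge\lambda/2\Big)\le e^{e-1-\lambda/2}\le\frac1{KT}.$$

Since $\kappa_j\lambda/2=\theta_{j+1}/2$, the claim follows. On this event, every gate of every later stage has input below $\theta_{j+1}$.

**The reference experiment.** For $i\le I$, obtain $\tau^{(i)}$ from $\tau$ by removing the secret caps of stages $i,\dots,I$. The rounds and seed sets of batch $i$ are then independent of the secrets of stages $i-1,\dots,I$. By the claim with $j=i-1$, each round is exposing with probability at most $1/(KT)$. Thus $\pi\le1/K$.

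Every seed set in this experiment is independent of the secret leaf of the top selector. Therefore

$$\mathbb Ef^\tau(S_t)\le d_I\theta_I+\frac Kq=\frac Kq(\lambda\log_2q+1).$$

Since $0\le f^\tau\le K$, Lemma 3 shows that this expectation is larger by at most $2$ in the real experiment. By (4), some secret has

$$\frac{\frac1T\mathbb E\sum_tr(S_t,p^\tau)}{\mathrm{opt}_{p^\tau}}\le4\Big(\frac{\lambda\log_2q+1}q+\frac3K\Big)\le\frac{20\ln(KT)\log_2q}q.$$

The last step uses $K\ge q\ge16$. ∎

## D Proof of Theorem 3

If $T\le\Gamma$, the trivial bound $nT$ suffices. Assume that $T>\Gamma$.

**A good event.** Whether an attempt is made is decided before its coin is read. So the successive observations of attempt $a$ can be drawn from an i.i.d. sequence. The quantity $h^2$ is at most the Bernoulli relative entropy. By Chernoff's bound, the mean $\hat p$ of the first $l$ observations therefore satisfies $l\,h^2(\hat p,p_a)\le L$, except with probability $2e^{-L}$.

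For a completed batch of phase $j$ that samples from $\mathcal U$, put

$$\mu_a=\frac{N_j}{|\mathcal U|}\sum_{S\in\mathcal U}P_a^S.$$

Given the past, the number of observations of $a$ in this batch is binomial with mean $\mu_a$. If $\mu_a\ge8L$, it is at least $\mu_a/2$, except with probability $e^{-L}$.

By a union bound, all these statements hold with probability at least $1-3mTe^{-L}=1-1/T$. Their failure adds at most $n$ to the regret. Assume from now on that they hold. In particular, $p\in\mathcal C$ at all times.

**Each batch shrinks $\mathcal U$.** After such a batch, put $\rho_a=\max_{p'\in\mathcal C}h^2(p_a,p'_a)$. The triangle inequality for $h$ gives $\rho_a\le\min\{2,4L/T_a\}$. Treating the cases $\mu_a\ge8L$ and $\mu_a<8L$ separately, we get $\mu_a\rho_a\le16L$.

By Lemma 4, $(\bar r_S-\underline r_S)^2\le40n^2\sum_aP_a^S\rho_a$. Averaging over the set $\mathcal U$ used in the batch,

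$$\frac1{|\mathcal U|}\sum_{S\in\mathcal U}(\bar r_S-\underline r_S)^2\le\frac{640\,n^2mL}{N_j}<n^2\eta_j^2M^{-1/k}.$$

By Markov's inequality, less than a fraction $M^{-1/k}$ of $\mathcal U$ remains. Since $|\mathcal U|\le M$ initially, $\mathcal U$ is empty after at most $k$ batches.

**Summing the regret.** At the end of phase $j$, each $S\in\mathcal A$ has a recorded interval of length at most $n\eta_j$ that contains $r(S,p)$. So an optimal set is never eliminated, and every surviving set is within $2n\eta_j$ of optimal. The latter also holds before the first phase, since $\eta_0=1$.

We have $\eta_{j-1}/\eta_j^2=u$. Hence phase $j$ costs at most

$$kN_j\cdot2n\eta_{j-1}=O(n\Gamma u).$$

We also have $T/\Gamma=u^{2-2^{-J}}$, so the final batch costs at most $2nT\eta_J=2n\Gamma u$. The total is

$$O(Jn\Gamma u)=O(Jn\,\Gamma^{1-\nu}T^\nu).$$

For $J=1$, we have $\nu=2/3$, which gives the first special case. For $J=\lceil\log_2\log_2T\rceil$, we have $\nu-\frac12\le2^{-J}\le1/\log_2T$, so $u\le2\sqrt{T/\Gamma}$. With $k=K$ we have $\Gamma\le enmL$, which gives the second. ∎
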